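# Pareto fronts of semi-infinite multiobjective fractional programming problems: a characterization up to sets of small measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** For any number of objectives, we determine, up to sets of arbitrarily small measure, which hypersurfaces are Pareto fronts of semi-infinite fractional problems with convex constraints, nonnegative convex numerators and positive concave denominators. They are the graphs of strictly decreasing functions that belong to the Zygmund class of order two and have negative partial derivatives. This characterization needs neither compactness nor a constraint qualification. Unlike a convex front, a fractional front may have a second-order expansion almost nowhere. When each objective is a maximum of a bounded number of ratios, the Zygmund class is replaced by the Hölder classes $C^{1,\alpha}$. As an application, for compact feasible sets, we show that near almost every Pareto point the multipliers of approximate efficient solutions give the trade-off rates, with an error of the order of the square root of the tolerance.

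**Keywords:** semi-infinite multiobjective fractional programming; Pareto front; Zygmund class; max-function; approximate efficient solution

## 1. Introduction

In a semi-infinite multiobjective fractional problem, several ratios $f_i/g_i$ are minimized over a set described by arbitrarily many convex inequalities. The numerators are convex and nonnegative, and the denominators are concave and positive. Optimality conditions for exact and approximate solutions of multiobjective fractional problems have been widely studied (see Liu and Yokoyama, 1999; Chuong, 2016; Moustaid and Dali, 2024, and references therein).

Moustaid and Dali (2024) test the $\epsilon$-efficiency of a point by fixing levels $\nu_i$ and minimizing the convex function $\max_i\{f_i-\nu_ig_i\}$. Such a test locates one vector $\nu$ relative to the Pareto front, and the convex problem changes with $\nu$. It is natural to ask how much convexity remains when $\nu$ varies, that is, which sets can be Pareto fronts.

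For convex problems, fronts lie on convex hypersurfaces. Hence they have second-order expansions almost everywhere (Alexandrov, 1939). For two linear ratios on a polyhedron, the front is piecewise linear fractional (Choo and Atkins, 1982; Malivert and Popovici, 2000). The general structural results known to us concern connectedness and contractibility (Schaible, 1983; Warburton, 1983; Benoist, 2001). They rest on quasiconvexity properties and do not distinguish ratios from other objectives.

In this paper, we answer the question up to sets of arbitrarily small measure, for every number of objectives. The answer is the class of Zygmund (1945) of order two, which consists of the functions that are within $O(r^2)$ of a quadratic polynomial on each ball of radius $r$.

- For a compact feasible set, the front has this property at almost every point (Theorem 3.1).
- On a box in the positive orthant, every positive function of this class with negative partial derivatives is exactly the front of a linear fractional semi-infinite problem (Theorem 3.2).
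- These facts give a necessary and sufficient condition, up to small measure, without compactness (Theorem 3.3).
- For objectives that are maxima of a bounded number of ratios, the same statement holds with the classes $C^{1,\alpha}$, $0<\alpha<1$ (Theorem 4.1).

We do not characterize fronts on sets of measure zero. Remark 4.1 shows that, for three objectives, they can be rougher than the Zygmund class along a line.

The proof studies the quotients of the multipliers by the denominators. These quotients form a monotone map with variable weights. For linear ratios, the underlying skew-symmetric structure was used by Yen and Phuong (2000). We treat the map by the parametrization of Minty (1962), as Mignot (1976) and Alberti and Ambrosio (1999) did for ordinary monotone maps. Where the quotients vary slowly, the front approximately satisfies the functional equation of quadratic polynomials studied by Aczél (1985). In one variable, a link between Zygmund's condition and linear fractional maps is known in dynamics (see Hu and Sullivan, 1997).

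Section 2 contains notation and facts from real analysis. Section 3 characterizes the fronts of fractional problems, and Section 4 treats max-functions of ratios. In Section 5, we apply the results to approximate optimality conditions.

## 2. Preliminaries

Throughout, $m\ge2$ and $d:=m-1$. We write $B(y,r)$ for a closed Euclidean ball, $e_i$ for the coordinate vectors and $\mathcal H^s$ for Hausdorff measure. Unless stated otherwise, measure means Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line, and $\Delta_h\psi(y):=\psi(y+h)-\psi(y)$. A function $\psi$ on a subset of $\mathbb R^d$ is *strictly decreasing* if $\psi(a)>\psi(b)$ whenever $a\le b$ componentwise and $a\ne b$.

We recall two standard results.

**Theorem 2.1** (Rockafellar, 1970, Theorem 21.1) *If finitely many convex functions $\mathbb R^n\to\mathbb R$ are nowhere simultaneously negative on a convex set, then some nontrivial nonnegative combination of them is nonnegative on that set.*

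**Theorem 2.2** (see Mattila, 1995, Theorem 6.9) *Let $\mu$ be a finite Borel measure on $\mathbb R^d$ and $0<s\le d$. Then $\mu(B(y,r))=O(r^s)$ as $r\to0$, for $\mathcal H^s$-almost every $y$.*

**Definition 2.1** *Put*
$$E_\psi(y,r):=\min_{\deg Q\le2}\ \sup_{B(y,r)}|\psi-Q|,$$
*where $Q$ ranges over polynomials. For $1<\sigma\le2$, the class $\Lambda^\sigma$ consists of the bounded continuous functions $\Phi$ on $\mathbb R^d$ such that $E_\Phi(y,r)\le Cr^\sigma$ for all $y$ and $r$.*

The class $\Lambda^2$ is the Zygmund class of order two. By the next lemma and Taylor's formula, $\Lambda^{1+\alpha}$ is the Hölder class $C^{1,\alpha}$ for $0<\alpha<1$.

**Lemma 2.1** *Let $\Phi\in\Lambda^\sigma$. Put $\sigma':=\sigma$ if $\sigma<2$ and $\sigma':=3/2$ if $\sigma=2$. Then $\Phi$ has a bounded gradient and, for all $a,b$,*
$$\Big|\Phi(b)-\Phi(a)-\tfrac12\langle\nabla\Phi(a)+\nabla\Phi(b),b-a\rangle\Big|\le C|b-a|^\sigma,$$
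$$|\nabla\Phi(b)-\nabla\Phi(a)|\le C|b-a|^{\sigma'-1}.$$

**Proof** Let $Q_{y,r}$ attain $E_\Phi(y,r)$. For $r/2\le r'\le r\le1$, the polynomial $Q_{y,r}-Q_{y,r'}$ is $O(r^\sigma)$ on $B(y,r/2)$. Thus its gradient at $y$ is $O(r^{\sigma-1})$ and its Hessian is $O(r^{\sigma-2})$.

Summation over dyadic radii shows that the Hessian of $Q_{y,r}$ is $O(r^{\sigma'-2})$. It also shows that $\nabla Q_{y,r}(y)$ converges, at rate $O(r^{\sigma-1})$, to a vector bounded uniformly in $y$. This vector is therefore $\nabla\Phi(y)$.

Let $r:=|b-a|\le1/2$ and $Q:=Q_{a,2r}$. Since $Q-Q_{b,r}=O(r^\sigma)$ on $B(b,r)$, we have $\Phi-Q=O(r^\sigma)$ and $\nabla\Phi-\nabla Q=O(r^{\sigma-1})$ at both $a$ and $b$. The first expression in the statement vanishes for $Q$, and $\nabla Q(b)-\nabla Q(a)=O(r^{\sigma'-1})$. This proves both estimates. For $r>1/2$, they follow from boundedness. ■

**Lemma 2.2** *Let $\psi:B(y,r)\to\mathbb R$ and $q:B(y,r)\to\mathbb R^d$ satisfy*
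$$\Big|\psi(b)-\psi(a)-\tfrac12\langle q(a)+q(b),b-a\rangle\Big|\le\delta r\qquad\text{for all }a,b\in B(y,r).\tag{1}$$
*Then $q$ is uniformly within $C\delta$ of an affine map, and $E_\psi(y,r)\le C\delta r$, where $C$ depends only on $d$.*

**Proof** Take $y=0$. For fixed $a$, the function $b\mapsto\psi(b)-\frac12\langle q(b),b-a\rangle$ is within $\delta r$ of an affine function. Subtracting the cases $a=re_j$ and $a=0$ shows that $q_j$ is within $4\delta$ of an affine function. Substituting these affine functions into (1) with $a=0$ gives the quadratic polynomial. ■

Part ii) of the next lemma is an extension argument of the type introduced by Calderón and Zygmund (1961).

**Lemma 2.3** *Let $1<\sigma\le2$.*

*i) If smooth functions $w_j$ satisfy $|w_j|\le C2^{-\sigma j}$ and $|D^3w_j|\le C2^{(3-\sigma)j}$, then $\sum_{j\ge0}w_j\in\Lambda^\sigma$.*

*ii) Let $\psi$ be continuous on an open set $D$, and let $A\subset D$ be bounded and measurable. Suppose that $E_\psi(y,r)=O(r^\sigma)$ as $r\to0$, for almost every $y\in A$. Then, for every $\eta>0$, some $\Phi\in\Lambda^\sigma$ equals $\psi$ on $A$ outside a set of measure less than $\eta$.*

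**Proof** i) On a ball of radius $r$, replace $w_j$ by its second-order Taylor polynomial if $2^jr\le1$, and by zero otherwise. The total error is $O(r^\sigma)$.

ii) Since $E_\psi$ is continuous in $y$, the estimate holds uniformly for small $r$ on a compact set $K\subset A$ whose complement in $A$ has measure less than $\eta$. After multiplying by a cutoff equal to one near $K$, we may assume that $\psi$ has compact support and that $E_\psi(y,r)\le Cr^\sigma$ for all $y\in K$ and $r>0$.

Take a smooth kernel supported in $B(0,1)$, with integral one and vanishing moments of orders one and two. Let $\psi_j$ be the convolution of $\psi$ with this kernel at scale $2^{-j}$. Such convolutions preserve quadratic polynomials. Hence, within distance $2^{-j}$ of $K$,
$$|D^l(\psi_{j+1}-\psi_j)|\le C2^{(l-\sigma)j},\qquad l=0,1,2,3.$$
Let $\chi_j$ be supported in this neighbourhood, equal to one on $K$, and satisfy $|D^l\chi_j|\le C2^{lj}$. Then $\Phi:=\psi_0+\sum_j\chi_j(\psi_{j+1}-\psi_j)$ equals $\psi$ on $K$, and $\Phi\in\Lambda^\sigma$ by i). ■

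Our examples use the Weierstrass functions $W_\sigma(t):=\sum_{j\ge0}2^{-\sigma j}\cos(2^jt)$. They belong to $\Lambda^\sigma$ by Lemma 2.3-i).

**Lemma 2.4** *Let $1<\sigma\le2$. The set of points where $\Delta_h^3W_\sigma=o(|h|^\sigma)$ is null. If $\Psi$ is continuous and $\Delta_h^3\Psi=o(|h|^\sigma)$ at every point, then $\{W_\sigma=\Psi\}$ is null.*

**Proof** Put $h_n:=\pi2^{-n}$ and $F_n:=h_n^{-\sigma}\Delta^3_{h_n}W_\sigma$. In $F_n$, the frequencies $2^j$ with $j>n$ vanish. The term $j=n$ equals $-8\pi^{-\sigma}\cos(2^nt)$, and the term $j<n$ has amplitude at most $\pi^22^{j-n}$. Thus $F_n$ is uniformly bounded. By the Riemann–Lebesgue lemma, for every bounded measurable $A$,
$$\int_AF_n(t)\cos(2^nt)\,dt\longrightarrow-4\pi^{-\sigma}\operatorname{meas}A.$$
So $F_n$ cannot tend to zero in measure on a set of positive measure, which proves the first assertion.

For the second, let $A\subset\{W_\sigma=\Psi\}$ be bounded and measurable. Outside a subset of $A$ whose measure tends to zero, the points $t+h_n,t+2h_n,t+3h_n$ also lie in $A$. Hence $F_n\to0$ in measure on $A$, and $A$ is null. ■

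## 3. Necessary and sufficient conditions for Pareto fronts

Consider the problem
$$(P)\qquad\inf_{x\in\mathcal F}\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right),\qquad\mathcal F:=\{x\in\Omega:\ h_t(x)\le0,\ t\in T\}.$$
Here $\Omega\subset\mathbb R^n$ is closed and convex, $T$ is arbitrary, and $f_i,-g_i,h_t:\mathbb R^n\to\mathbb R$ are convex. We assume that $\mathcal F\neq\emptyset$ and that $f_i\ge0$, $g_i>0$ on $\mathcal F$. These are the assumptions of Moustaid and Dali (2024).

Under the same assumptions on functions $f_{il},g_{il}$, we also consider
$$(P_k)\qquad\inf_{x\in\mathcal F}R(x),\qquad R_i(x):=\max_{1\le l\le k}\frac{f_{il}(x)}{g_{il}(x)}\quad(i=1,\dots,m).$$
Thus $(P_1)$ is $(P)$. A problem is called *linear* if $\Omega=\mathbb R^n$ and all numerators, denominators and constraint functions are affine.

**Definition 3.1** *The Pareto front is the set of componentwise minimal points of $R(\mathcal F)$. If $\mathcal F$ is compact, the trade-off function is*
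$$\varphi(y):=\min\{R_m(x):\ x\in\mathcal F,\ R_i(x)\le y_i,\ i\le d\}.$$
*We study it on the open set $D:=\{y\in\mathbb R^d:\ \text{some }x\in\mathcal F\text{ has }R_i(x)<y_i\text{ for all }i\le d\}$.*

A Pareto front is always the graph of a strictly decreasing function on a subset of $\mathbb R^d$. For compact $\mathcal F$, this function is a restriction of $\varphi$.

For compact $\mathcal F$, $y\in D$ and $\nu:=(y,\varphi(y))$, define the convex sets
$$S(y):=\{x\in\mathcal F:\ f_{il}(x)\le\nu_ig_{il}(x)\text{ for all }i,l\},$$
$$M(y):=\Big\{\rho\in\mathbb R^{mk}_+:\ \sum_l\rho_{ml}=1,\quad\sum_{i,l}\rho_{il}(f_{il}-\nu_ig_{il})\ge0\text{ on }\mathcal F\Big\}.$$

**Lemma 3.1** *Consider $(P_k)$ with compact $\mathcal F$.*

*i) The function $\varphi$ is locally Lipschitz on $D$. The sets $S(y)$ and $M(y)$ are nonempty, and their graphs over compact subsets of $D$ are compact.*

*ii) For $y,y'\in D$, $\rho\in M(y)$ and $x'\in S(y')$,*
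$$\varphi(y')-\varphi(y)\ge-\langle H(\rho,g(x')),y'-y\rangle,\qquad H_i(\rho,g):=\frac{\sum_l\rho_{il}g_{il}}{\sum_l\rho_{ml}g_{ml}}.\tag{2}$$

*iii) For almost every $y\in D$ such that $(y,\varphi(y))$ is on the Pareto front, we have $\partial_i\varphi(y)<0$ and $\sum_l\rho_{il}>0$ for all $i\le d$ and $\rho\in M(y)$.*

**Proof** The set $S(y)$ is nonempty by compactness. Since $\nu\ge0$, the functions $f_{il}-\nu_ig_{il}$ are convex. By the definition of $\varphi$, they are nowhere simultaneously negative on $\mathcal F$. Theorem 2.1 gives a nonzero $\rho\ge0$ for which their combination is nonnegative on $\mathcal F$.

Evaluate any such combination at a point with $R_i<y_i$ for all $i\le d$. This gives
$$\sum_{i\le d}\sum_l\rho_{il}\le C\sum_l\rho_{ml},\tag{3}$$
locally uniformly in $y$. Hence $M(y)$ is nonempty and locally bounded.

Evaluating at $x'$ and using $f_{il}(x')\le\nu_i'g_{il}(x')$ gives (2). Exchanging $y$ and $y'$ shows that $\varphi$ is locally Lipschitz. The graphs of $S$ and $M$ are therefore closed. This proves i) and ii).

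For iii), let $N_i$ be the set of $y\in D$ for which some $\rho\in M(y)$ has $\sum_l\rho_{il}=0$. It is closed in $D$. If $y\in N_i$ and $t>0$, then (2) gives $\varphi(y+te_i)\ge\varphi(y)$, so there is no Pareto point over $y+te_i$. Thus the points of $N_i$ that lie under the front belong to
$$N_i\setminus\bigcup_{t>0}(N_i+te_i).$$
This Borel set meets each line parallel to $e_i$ at most once, so it is null. For $y\notin N_i$, (2) gives $\varphi(y-te_i)-\varphi(y)\ge ct$ for small $t>0$. Rademacher's theorem completes the proof. ■

We now take $k=1$ and $\mathcal F$ compact. A *state* at $y\in D$ is a pair $(x,\rho)\in S(y)\times M(y)$. To each state we associate
$$\gamma_i:=\frac{g_i(x)}{g_m(x)},\qquad u_i:=\frac{\rho_i}{\gamma_i}\qquad(i\le d).$$
There is $\kappa$ such that $\kappa^{-1}\le\gamma_i\le\kappa$ for all states. For states at $y$ and $y'$, applying (2) in both directions gives
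$$-\sum_iu_i\gamma_i\gamma_i'(y_i'-y_i)\ \le\ \varphi(y')-\varphi(y)\ \le\ -\sum_iu_i'\gamma_i\gamma_i'(y_i'-y_i).\tag{4}$$
The same positive weights $\gamma_i\gamma_i'$ occur on both sides. Let $\omega(y,r)$ be the diameter of the set of all vectors $u$ associated with states at points of $B(y,r)$.

**Lemma 3.2** *For every $\beta\in(0,1]$, we have $\omega(y,r)=O(r^\beta)$ as $r\to0$, for $\mathcal H^{d-1+\beta}$-almost every $y\in D$.*

**Proof** Fix a closed ball $B\subset D$. Let $Z$ be the bounded set of all vectors $z=y-u$ coming from states at points $y\in B$. By (4),
$$\sum_i\gamma_i\gamma_i'(u_i'-u_i)(y_i'-y_i)\le0.$$
Therefore
$$\kappa^{-2}|y'-y|^2\le\sum_i\gamma_i\gamma_i'(z_i'-z_i)(y_i'-y_i)\le\kappa^2|z'-z|\,|y'-y|.$$
So $z\mapsto y$ is well defined and Lipschitz on $Z$. Extend it to an $L$-Lipschitz map $J:\mathbb R^d\to\mathbb R^d$. Let $\mu$ be the image under $J$ of Lebesgue measure on the unit neighbourhood of $Z$. This is a finite measure.

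Let $B(y,r)\subset B$ with $r\le1$. The graph of $S\times M$ over $B(y,r)$ is compact and has nonempty convex fibres, so it is connected. Its image $Z_r\subset Z$ is thus compact and connected.

Let $\ell$ be the diameter of $Z_r$, attained at $z^1,z^2$. Every hyperplane orthogonal to $z^2-z^1$ and lying between these points meets $Z_r$. By Fubini's theorem, the $r$-neighbourhood of $Z_r$ has measure at least $c\,r^{d-1}\ell$. The map $J$ sends this neighbourhood into $B(y,(L+1)r)$. Consequently,
$$\omega(y,r)\le2r+\ell\le2r+Cr^{1-d}\mu\big(B(y,(L+1)r)\big).$$
It remains to apply Theorem 2.2 and to cover $D$ by the interiors of countably many balls $B$. ■

**Theorem 3.1** *Consider $(P)$ with compact $\mathcal F$.*

*i) For $0<\beta<1$ and $\mathcal H^{d-1+\beta}$-almost every $y\in D$, the function $\varphi$ is differentiable at $y$ and*
$$\varphi(y+h)=\varphi(y)+\langle\nabla\varphi(y),h\rangle+O(|h|^{1+\beta}).$$

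*ii) For almost every $y\in D$, we have $E_\varphi(y,r)=O(r^2)$, and $\partial_i\varphi(y)=-\rho_i\gamma_i$ for every state at $y$.*

**Proof** Let $\beta\in(0,1]$, and fix $y$ with $\omega(y,r)=O(r^\beta)$. Constants may depend on $y$. All states at $y$ have the same vector $u$, which we call $u^0$. Select a state at each point $a$ near $y$, and put
$$q_i(a):=-u_i^0\gamma_i(a)^2,\qquad v(r):=\operatorname{diam}q(B(y,r)).$$

We first show that $v(r)\to0$. Fix $\rho\in M(y)$. If $u_i^0>0$, then every $x\in S(y)$ has $\gamma_i=\rho_i/u_i^0$, because $(x,\rho)$ is a state. If $u_i^0=0$, then $q_i$ vanishes identically. So $u_i^0\gamma_i^2$ has the same value for all states at $y$. The claim now follows from the compactness of the graph of $S$.

For $a,b\in B(y,r)$, (4) gives
$$\varphi(b)-\varphi(a)=-\sum_iu_i^0\gamma_i(a)\gamma_i(b)(b_i-a_i)+O(r^{1+\beta}).$$
Moreover,
$$-u_i^0\gamma_i(a)\gamma_i(b)=\tfrac12\big(q_i(a)+q_i(b)\big)+\tfrac12u_i^0\big(\gamma_i(a)-\gamma_i(b)\big)^2.$$
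When $u_i^0>0$, we have $|\gamma_i(a)-\gamma_i(b)|\le\kappa v(r)/(2u_i^0)$. Thus $\varphi$ and $q$ satisfy (1) with
$$\delta(r):=C\big(r^\beta+v(r)^2\big).$$

By Lemma 2.2, $q$ is within $C\delta(r)$ of an affine map on $B(y,r)$. The oscillation of an affine map is halved when the radius is halved. Hence
$$v(r/2)\le\tfrac12v(r)+C\big(r^\beta+v(r)^2\big).\tag{5}$$

Put $\beta':=\beta$ if $\beta<1$ and $\beta':=1/2$ if $\beta=1$. Choose $\theta$ with $1/2<\theta<2^{-\beta'}$. Since $v(r)\to0$, (5) gives $v(r/2)\le\theta v(r)+Cr^\beta$ for small $r$. Iteration yields $v(r)=O(r^{\beta'})$, and so $\delta(r)=O(r^\beta)$.

Lemma 2.2 now gives $E_\varphi(y,r)=O(r^{1+\beta})$. Taking $a=y$, $b=y+h$ and $r=|h|$ in (1), we also get
$$\varphi(y+h)-\varphi(y)-\langle q(y),h\rangle=O(|h|^{1+\beta'}).$$
Since $q_i(y)=-\rho_i\gamma_i$, both assertions follow from Lemma 3.2. ■

For the converse, we build a problem from inequalities of the form (2), in the spirit of Afriat (1967). The next lemma shows that a quadratic error in these inequalities is harmless.

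**Lemma 3.3** *Let $K\subset(0,\infty)^d$ be nonempty and compact, and let $\psi:K\to(0,\infty)$ be continuous and strictly decreasing. Let $\rho_{il},\gamma_{il}$ $(i\le d,\ l\le k)$ be functions on $K$ bounded above and below by positive constants. Put $H_i(a,b):=\sum_l\rho_{il}(a)\gamma_{il}(b)$, and suppose that*
$$\psi(b)-\psi(a)+\langle H(a,b),b-a\rangle\ge-C_0|b-a|^2\qquad(a,b\in K)\tag{6}$$
*for some $C_0>0$. Then the graph of $\psi$ lies on the Pareto front of a linear problem $(P_k)$ with $2dk+1$ variables and compact feasible set. If $K$ is a box, that is, a product of intervals, the graph is the whole front.*

**Proof** Write $h=b-a$. We claim that, for large $N$,
$$\psi(b)-\psi(a)+\sum_iH_i(a,b)e^{Nh_i}h_i\ge0\qquad(a,b\in K).\tag{7}$$
Let $c_0>0$ be a lower bound for all $H_i$, and put $\delta:=c_0/(2C_0)$. The function $(e^{Nt}-1)/t$ is increasing. Thus $(e^{Nt}-1)t\ge t^2/(2\delta)$ when $|t|\le\delta$ and $N\delta\ge1$. For $|h|\le\delta$, (7) therefore follows from (6).

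Suppose that (7) fails for pairs with $|h|\ge\delta$ along a sequence $N\to\infty$. We may assume that these pairs converge to $(a,b)$ with $a\ne b$. Each term of the sum in (7) is at least $-C/N$. If $b_i>a_i$ for some $i$, the sum tends to $+\infty$. Otherwise $b\le a$, and so $\psi(b)>\psi(a)$. Both cases give a contradiction, which proves (7).

Take variables $(\xi_{il},\zeta_{il},\tau)$ and objectives $R_i=\max_l\xi_{il}/\zeta_{il}$ for $i\le d$, and $R_m=\tau/1$. Let $\mathcal F$ be the closed convex hull of the points
$$\zeta_{il}=\gamma_{il}(b)e^{Nb_i},\qquad\xi_{il}=b_i\zeta_{il},\qquad\tau=\psi(b)\qquad(b\in K).$$
It is compact, lies in the open positive orthant, and is an intersection of half-spaces. The point associated with $b$ has objective vector $(b,\psi(b))$. By (7), for each $a\in K$ the affine inequality
$$\tau-\psi(a)+\sum_{i,l}\rho_{il}(a)e^{-Na_i}(\xi_{il}-a_i\zeta_{il})\ge0\tag{8}$$
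holds at these points, and hence on $\mathcal F$. If a feasible point has $R\le(a,\psi(a))$, all terms in (8) are nonpositive, so they all vanish. Thus $(a,\psi(a))$ is on the front.

If $K$ is a box, each ratio $\xi_{il}/\zeta_{il}$ stays in the $i$-th side of $K$ on $\mathcal F$. Every objective vector then has the form $(a,\tau)$ with $a\in K$, and (8) gives $\tau\ge\psi(a)$. So the front has no other points. ■

**Theorem 3.2** *Let $\Phi\in\Lambda^2$ and let $K\subset(0,\infty)^d$ be nonempty and compact. Suppose that, on $K$, the function $\Phi$ is positive and strictly decreasing and has negative partial derivatives. Then its graph over $K$ lies on the Pareto front of a linear problem $(P)$ with $2m-1$ variables and compact feasible set. If $K$ is a box, the graph is the whole front.*

**Proof** Put $p_i:=-\partial_i\Phi$ and $\rho_i=\gamma_i:=\sqrt{p_i}$. On $K$, each $p_i$ is bounded away from zero. By the second estimate of Lemma 2.1,
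$$\tfrac12\big(p_i(a)+p_i(b)\big)-\rho_i(a)\gamma_i(b)=\tfrac12\Big(\sqrt{p_i(a)}-\sqrt{p_i(b)}\Big)^2=O(|b-a|).$$
Together with the first estimate of that lemma, this gives (6). Lemma 3.3 applies with $k=1$. ■

We can now state the characterization. The feasible sets in it may be unbounded.

**Theorem 3.3** *Let $A\subset(0,\infty)^d$ be bounded and measurable, and let $\psi:A\to(0,\infty)$ be measurable and strictly decreasing. The following are equivalent.*

*i) For every $\eta>0$, the Pareto front of some problem $(P)$ contains $(y,\psi(y))$ for all $y\in A$ outside a set of measure less than $\eta$.*

*ii) For every $\eta>0$, some $\Phi\in\Lambda^2$ equals $\psi$ and has negative partial derivatives on $A$ outside a set of measure less than $\eta$.*

*In i), the problem can always be chosen linear, with $2m-1$ variables and compact feasible set.*

**Proof** Assume i). Take a problem and a measurable set $A_1\subset A$ over which the graph of $\psi$ lies on its front, with $\operatorname{meas}(A\setminus A_1)<\eta/3$. The measurable sets
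$$\{y\in A_1:\ (y,\psi(y))\in R(\mathcal F\cap B(0,N))\}$$
increase to $A_1$ as $N\to\infty$. Choose one of them, $A_2$, with $\mathcal F\cap B(0,N)\ne\emptyset$ and $\operatorname{meas}(A\setminus A_2)<2\eta/3$. Replace $\Omega$ by $\Omega\cap B(0,N)$. The points over $A_2$ remain on the front, so $\varphi=\psi$ on $A_2$ for the new problem.

If $y\in A_2$, then $y+t(1,\dots,1)\in D$ for all $t>0$. Hence $A_2\setminus D$ meets each line in this direction at most once, and it is null.

Theorem 3.1-ii) and Lemma 2.3-ii) give $\Phi\in\Lambda^2$ that equals $\varphi$ on $A_2$ outside a set of measure less than $\eta/3$. The gradients of two locally Lipschitz functions agree almost everywhere on the set where the functions agree. Thus Lemma 3.1-iii) gives ii).

Conversely, assume ii). Choose a compact subset of the set where $\Phi=\psi$ and all $\partial_i\Phi<0$, such that its complement in $A$ has measure less than $\eta$. Theorem 3.2 gives i) and the last assertion. ■

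The following example shows that $\Lambda^2$ cannot be replaced by $C^2$, for any number of objectives.

**Example 3.1** On $K=[1,2]^d$, let
$$\Phi(y):=8d+\sum_{i=1}^d\big(W_2(y_i)-3y_i\big).$$
After cutting off the affine part outside $K$, we have $\Phi\in\Lambda^2$. Since $|W_2|\le4/3$ and $|W_2'|\le2$, Theorem 3.2 shows that the graph of $\Phi$ is the Pareto front of a linear problem $(P)$.

By Lemma 2.4 and Fubini's theorem, $\Phi$ has a second-order expansion almost nowhere, and it agrees with any $C^2$ function only on a null set. By Alexandrov's theorem, it is not a difference of convex functions on any ball. For the same reason, no $C^2$ change of coordinates in the objective space makes an open piece of this front convex. In particular, the power transformations used by Li (1996) to convexify smooth fronts cannot convexify it.

## 4. Max-functions of ratios

In this section, we characterize the fronts of $(P_k)$. For $k>1$, inequality (4) is no longer available. We use instead the fact that the vector $H$ in (2) depends on finitely many bounded parameters.

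**Proposition 4.1** *Consider $(P_k)$ with compact $\mathcal F$, and put $\alpha:=1/(6mk)$. For almost every $y\in D$,*
$$\varphi(y+h)=\varphi(y)+\langle\nabla\varphi(y),h\rangle+O(|h|^{1+\alpha}).$$

**Proof** Fix a closed ball $B\subset D$. For $y$ in a slightly larger ball, select $\rho(y)\in M(y)$ and $x(y)\in S(y)$. The vectors $z(y):=(\rho(y),g(x(y)))$ lie in a bounded subset of $\mathbb R^{2mk}$, and $H$ is Lipschitz in the selected arguments.

Let $w\ne0$ be a small vector and $0<\delta<1/2$. Suppose that $y,y+tw\in B$, that $t\ge1/\delta$, and that
$$|z(y)-z(y+tw)|\le\delta,\qquad|z(y+w)-z(y+(t+1)w)|\le\delta.\tag{9}$$
We claim that $|\Delta_w^2\varphi(y)|\le C_1\delta|w|$. Put
$$q(s,s'):=\frac{\varphi(y+s'w)-\varphi(y+sw)}{s'-s},\qquad L(s,s'):=-\big\langle H\big(\rho(y+sw),g(x(y+s'w))\big),w\big\rangle.$$
By (2), $L(s,s')\le q(s,s')\le L(s',s)$ for $s<s'$. Using (9), we obtain
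$$q(0,1)\ge L(0,1)\ge L(t,1)-C\delta|w|\ge q(1,t)-C\delta|w|,$$
$$q(0,1)\le L(1,0)\le L(1,t)+C\delta|w|\le q(1,t)+C\delta|w|.$$
In the same way, $q(1,2)=q(2,t+1)+O(\delta|w|)$. Since $\varphi$ is Lipschitz,
$$q(2,t+1)-q(1,t)=\frac{q(t,t+1)-q(1,2)}{t-1}=O(\delta|w|).$$
The claim follows, because $\Delta^2_w\varphi(y)=q(1,2)-q(0,1)$.

Let $U(w,\delta):=\{y\in B:|\Delta^2_w\varphi(y)|>C_1\delta|w|\}$. Divide the range of $(z(y),z(y+w))$ into $O(\delta^{-4mk})$ cells of diameter at most $\delta$. On a line parallel to $w$, two points of $U(w,\delta)$ with the same cell are within distance $|w|/\delta$, by the claim. By Fubini's theorem,
$$\operatorname{meas}U(w,\delta)\le C|w|\delta^{-4mk-1}.$$

Take $r=2^{-j}$ and $\delta=r^\alpha$. Let $w$ range over a $\delta r$-net of $B(0,r)$ with $O(\delta^{-d})$ nonzero elements. The union of the corresponding sets $U(w,\delta)$ has measure $O(r\delta^{-4mk-m})=O(r^{1/6})$. The Borel–Cantelli lemma and the Lipschitz property give $\Delta^2_w\varphi(y)=O(|w|^{1+\alpha})$ as $w\to0$, for almost every $y\in B$. If $\varphi$ is also differentiable at $y$, then
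$$\varphi(y+h)-\varphi(y)-\langle\nabla\varphi(y),h\rangle=\sum_{j\ge1}2^{j-1}\Delta^2_{h/2^j}\varphi(y)=O(|h|^{1+\alpha}).\qquad■$$

The converse needs kernels of finite rank that grow faster than linearly away from the diagonal. In the construction below, the reuse of coordinates at distant scales follows Assouad (1983), and the function $Y$ is a rough-path lift (compare Lyons and Victoir, 2007). Part ii) is closely related to the vertical curves of Hausdorff dimension greater than two of Antonelli and Young (2024).

**Lemma 4.1** *Let $I$ be a compact interval.*

*i) For every $\alpha\in(0,1)$, there are an integer $k_0=k_0(\alpha)$ and bounded functions $A_l,B_l$ on $I$ such that $\Gamma(s,t):=\sum_{l=1}^{k_0}A_l(s)B_l(t)$ satisfies*
$$(t-s)\Gamma(s,t)\ge|t-s|^{1+\alpha}\qquad(s,t\in I).\tag{10}$$

*ii) For $\alpha=0.9995$, one can take $\Gamma(s,t)=Y(t)-Y(s)-\Theta(s)(X(t)-X(s))$, with bounded real functions $X,Y,\Theta$.*

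**Proof** By rescaling, it suffices to take $I=[0,1]$ and to prove (10) up to a positive factor. Put $h:=|t-s|>0$ and
$$[\Theta,X,Y]:=Y(t)-Y(s)-\langle\Theta(s),X(t)-X(s)\rangle.$$
For bounded $\Theta,X,Y$, this is a finite sum of products of bounded functions of $s$ and of $t$.

Suppose that $|\Theta|,|X|\le1$, $|\Theta'|\le\lambda$, $|X'|\le\lambda'$, $Y'=\langle\Theta,X'\rangle$ and $|Y|\le2$. Then
$$\big|[\Theta,X,Y]\big|=\Big|\int_s^t\langle\Theta-\Theta(s),X'\rangle\Big|\le6\min(1,\lambda h)\min(1,\lambda'h).\tag{11}$$
Indeed, if $\lambda'h\le1$, estimate the integral directly, which does not use the bound on $Y$. If $\lambda h\le1<\lambda'h$, integrate by parts. If both products exceed one, use the bounds on $\Theta,X,Y$.

*i)* Choose $b\ge2$ with $b^\alpha\ge5$. Choose a sine polynomial $P(t)=\sum_lc_l\sin(lt)$ with $|P|\le1$, $P\ge0$ on $[0,1]$ and $P\ge1/2$ on $[1/b,1]$. For instance, for large $N$ one can take
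$$P(t)=\int_0^{\sin t}(1-u^2)^Ndu\Big/\int_0^1(1-u^2)^Ndu.$$
Let $J\ge0$ satisfy $1/b<b^Jh\le1$. Then
$$\sum_{j\ge0}b^{-\alpha j}P(b^jh)\ge b^{-\alpha J}\Big(\frac12-\frac1{b^\alpha-1}\Big)\ge\frac{h^\alpha}4.\tag{12}$$

Put $X_\lambda(t):=(\cos\lambda t,\sin\lambda t)$ and $\Theta_\lambda(t):=(\sin\lambda t,-\cos\lambda t)$. Then $[\Theta_\lambda,X_\lambda,0]=\sin\lambda(t-s)$. Also,
$$\langle\Theta_\lambda,X_{\lambda'}'\rangle=-\lambda'\cos((\lambda-\lambda')t).$$
If $\lambda,\lambda'$ differ by a factor of at least two, this function has a primitive $Y_{\lambda,\lambda'}$ bounded by $2$.

Let $a_j:=b^{-\alpha j/2}$, and fix an integer $N_0$. For each $l$ and each residue class modulo $N_0$, form the absolutely convergent series
$$\Theta=\sum_ja_j\Theta_{lb^j},\qquad X=\sum_ja_jX_{lb^j},\qquad Y=\sum_{j\ne j'}a_ja_{j'}Y_{lb^j,lb^{j'}},$$
with indices $j,j'\ge0$ in that class. Let $\Gamma$ be the sum of the finitely many kernels $c_l[\Theta,X,Y]$. By (11),
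$$\Big|\Gamma(s,t)-\sum_{j\ge0}b^{-\alpha j}P(b^j(t-s))\Big|\le C\sum_{|j-j'|\ge N_0}v_jv_{j'},\qquad v_j:=a_j\min(1,b^jh),$$
with $C$ independent of $N_0$. Since $v_j\le Ch^{\alpha/2}b^{-\alpha|j-J|/2}$, the right-hand side is at most $h^\alpha/8$ for large $N_0$, uniformly in $h$. Now (12) and the oddness of $P$ prove i).

*ii)* Put $a_j:=2^{-\alpha j/2}$, $\Theta_j(t):=\sin2^jt$ and $X_j(t):=\cos2^jt$. Define
$$Y_{jl}(t):=2^{l-1}\left(\frac{\sin((2^j+2^l)t)}{2^j+2^l}-\frac{\sin((2^j-2^l)t)}{2^j-2^l}\right),$$
omitting the second term if $j=l$. Then $|Y_{jl}|\le2$. Moreover, $Y_{jl}'=\Theta_jX_l'$ for $j\ne l$, and $Y_{jj}'=\Theta_jX_j'+2^{j-1}$.

Let $J\ge0$ satisfy $1/2<2^Jh\le1$. The bound in (11), with $\lambda=2^j$ and $\lambda'=2^l$, holds for $[\Theta_j,X_l,Y_{jl}]$ unless $j=l\le J$. In that case, it holds after subtracting $2^{j-1}(t-s)$. Put
$$\Theta:=\sum_{j\ge0}a_j\Theta_j,\qquad X:=\sum_{j\ge0}a_jX_j,\qquad Y:=\sum_{j,l\ge0}a_ja_lY_{jl}+\frac t2\sum_{j<0}2^{(1-\alpha)j}.$$
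Summing geometric series gives $\sum_{j\ge0}a_j\min(1,2^jh)\le10h^{\alpha/2}$. Hence
$$\Big|[\Theta,X,Y]-\frac{t-s}2\sum_{j=-\infty}^J2^{(1-\alpha)j}\Big|\le600h^\alpha.$$
Finally,
$$\frac h2\sum_{j=-\infty}^J2^{(1-\alpha)j}=\frac{h\,2^{(1-\alpha)(J+1)}}{2(2^{1-\alpha}-1)}\ge\frac{h^\alpha}{2(1-\alpha)}=1000h^\alpha,$$
which proves (10). ■

**Theorem 4.1** *Let $A$ and $\psi$ be as in Theorem 3.3. The following are equivalent.*

*i) There is $k$ such that, for every $\eta>0$, the Pareto front of some problem $(P_k)$ contains $(y,\psi(y))$ for all $y\in A$ outside a set of measure less than $\eta$.*

*ii) There is $\alpha\in(0,1)$ such that, for every $\eta>0$, some $\Phi\in C^{1,\alpha}$ equals $\psi$ and has negative partial derivatives on $A$ outside a set of measure less than $\eta$.*

*Given $k$, one can take $\alpha=1/(6mk)$. Given $\alpha$, one can take linear problems with $k$ depending only on $\alpha$.*

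**Proof** To deduce ii) from i), repeat the proof of Theorem 3.3. Use Proposition 4.1 in place of Theorem 3.1, and Lemma 2.3 with $\sigma=1+\alpha$.

Assume ii). Choose a compact set $K\subset A$, with $\operatorname{meas}(A\setminus K)<\eta$, on which $\Phi=\psi$ and all $p_i:=-\partial_i\Phi$ are positive. Apply Lemma 4.1-i) with exponent $\alpha/2$ on an interval containing all coordinates of points of $K$. We may assume that $|B_l|\le1$. For small $\delta>0$, the functions
$$\rho_{il}^\pm(a):=\frac{p_i(a)}{4k_0}\pm\frac\delta2A_l(a_i),\qquad\gamma_{il}^\pm(b):=2\pm B_l(b_i)$$
are bounded above and below by positive constants. They satisfy
$$\sum_l\big(\rho_{il}^+(a)\gamma_{il}^+(b)+\rho_{il}^-(a)\gamma_{il}^-(b)\big)=p_i(a)+\delta\Gamma(a_i,b_i).$$
With $h=b-a$, the left-hand side of (6) is therefore at least
$$-C|h|^{1+\alpha}+\delta\sum_i|h_i|^{1+\alpha/2}.$$
This is nonnegative for small $|h|$ and bounded on $K\times K$, so (6) holds. Lemma 3.3 with $k=2k_0$ gives i). ■

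A single maximum of two ratios already produces fronts that $(P)$ cannot have.

**Example 4.1** Let $\sigma=1.9999$, $\psi(t):=9-3t+W_\sigma(t)$ on $[1,2]$, and $p:=-\psi'$. Both $\psi$ and $p$ are positive. Take $X,Y,\Theta,\Gamma$ from Lemma 4.1-ii). For small $\delta>0$, put $G:=1+\frac\delta2X-\delta^2Y$ and
$$\gamma_1:=\frac1G,\qquad\gamma_2:=\frac{1+\delta X}G,\qquad\rho_1:=p\Big(\frac12+\delta\Theta+\delta^2\Theta X-\delta^2Y\Big),\qquad\rho_2:=p\Big(\frac12-\delta\Theta\Big).$$
These functions are bounded above and below by positive constants, and
$$\rho_1(s)\gamma_1(t)+\rho_2(s)\gamma_2(t)=p(s)\left(1+\frac{\delta^2\Gamma(s,t)}{G(t)}\right).$$
The left-hand side of (6) is at least $c|t-s|^{1.9995}-C|t-s|^\sigma$, so (6) holds. By Lemma 3.3, the graph of $\psi$ is the Pareto front of a linear problem
$$\inf_{x\in\mathcal F}\left(\max\Big\{\frac{f_1}{g_1},\frac{f_2}{g_2}\Big\},\ \frac{f_3}{g_3}\right).$$
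By Lemma 2.4, $\psi$ agrees with a function of $\Lambda^2$ only on a null set. By Theorem 3.3, no measurable part of this curve with positive length lies on the front of a problem $(P)$ with two objectives.

**Remark 4.1** Regard the three ratios of Example 4.1 as separate objectives. Their trade-off function satisfies $\varphi(t,t)=\psi(t)$. By Lemma 2.4, the estimate of Theorem 3.1-ii) fails at almost every point of this diagonal segment, even for the restriction of $\varphi$ to the segment.

In contrast, the restriction of $\varphi$ to any line parallel to a coordinate axis is the trade-off function of a problem with two objectives. It therefore satisfies that estimate almost everywhere. Thus a description of three-objective fronts valid at every point, which we do not obtain, could not be invariant under linear changes of $y$.

## 5. Application

We return to the approximate optimality conditions for $(P)$. Let $\bar x\in\mathcal F$, $\epsilon\in\mathbb R_+^m$ and $\nu:=R(\bar x)-\epsilon$. The point $\bar x$ is $\epsilon$-efficient if no $x\in\mathcal F$ has $R(x)\le\nu$ and $R(x)\ne\nu$.

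For such a point, if $\nu\ge0$ and their closedness qualification condition holds, Moustaid and Dali (2024, Theorem 3.1) obtain multipliers $\bar\rho$. Adding the approximate subgradient inequalities in their conditions (6)–(8) gives
$$\bar\rho\in\mathbb R^m_+,\qquad\sum_{i=1}^m\bar\rho_i=1,\qquad\sum_{i=1}^m\bar\rho_i(f_i-\nu_ig_i)\ge0\ \text{ on }\mathcal F.\tag{13}$$
The next theorem shows that these multipliers determine the trade-off rates as accurately as they do for a smooth convex front. This holds even for the front of Example 3.1.

**Theorem 5.1** *Consider $(P)$ with compact $\mathcal F$. For almost every $y\in D$ such that $(y,\varphi(y))$ is on the Pareto front, there are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\epsilon\in[0,\delta]^m$ and $\bar x\in\mathcal F$, with $|R(\bar x)-(y,\varphi(y))|\le\delta$. If $\bar\rho$ satisfies (13), then $\bar\rho_m>0$ and*
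$$\left|\frac{\bar\rho_ig_i(\bar x)}{\bar\rho_mg_m(\bar x)}+\partial_i\varphi(y)\right|\le C\sqrt\delta\qquad(i=1,\dots,d).$$

**Proof** By Lemmas 3.1 and 3.2 and Theorem 3.1, we may assume that $\omega(y,r)=O(r)$ and that a state $(x^0,\rho^0)$ at $y$ satisfies $\partial_i\varphi(y)=-\rho_i^0\gamma_i^0<0$ for all $i\le d$.

Fix $i$. For small $t\neq0$, choose a state $(x^t,\rho^t)$ at $y+te_i$. Since $u^t-u^0=O(|t|)$, the numbers $\rho_i^t$ are bounded away from zero. By (4),
$$\varphi(y+te_i)-\varphi(y)=-t\rho_i^t\gamma_i^0+O(t^2)=-t\rho_i^0\gamma_i^t+O(t^2).\tag{14}$$

Put $\bar\gamma_i:=g_i(\bar x)/g_m(\bar x)$. Evaluate the inequality defining $M(y+te_i)$ at $\bar x$, and divide by $g_m(\bar x)$. Using (14), we get
$$t\rho_i^t(\gamma_i^0-\bar\gamma_i)\ge-C(\delta+t^2).$$
The choices $t=\pm\sqrt\delta$ give $|\bar\gamma_i-\gamma_i^0|\le C\sqrt\delta$.

For small $\delta$, the argument for (3) applies to (13) and gives $\bar\rho_m\ge c$. Evaluate (13) at $x^t$, and divide by $\bar\rho_mg_m(x^t)$. Using (14) again, we get
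$$t\gamma_i^t\Big(\frac{\bar\rho_i}{\bar\rho_m}-\rho_i^0\Big)\ge-C(\delta+t^2).$$
Hence $|\bar\rho_i/\bar\rho_m-\rho_i^0|\le C\sqrt\delta$. The two estimates together prove the theorem. ■

**Remark 5.1** The exponent $1/2$ cannot be improved. Take $\mathcal F=[0,1]$, $R(x)=(x,(2-x)^2)$ with denominators equal to one, $\bar x=y\in(0,1)$ and $\epsilon=(0,\delta)$. Then (13) holds with $\bar\rho_1/\bar\rho_2=-\varphi'(y)+2\sqrt\delta$.
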